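# Multi-Hop Retention in Recurrent Temporal Revision Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal graph networks can afford to read only $d$ past neighbors at each event. Recurrent temporal revision compensates with a hidden state for every node and layer, so that each direct neighbor is integrated at least once. We ask how much of the $K$-hop neighborhood survives, measured by the probability that a stationary $K$-step random walk is a dependency path of the network. With most-recent sampling, the worst-case answer is exactly $1/K!$ for every $d$. With the best possible sampler, it is

$$\frac{2^{(1+o(1))\,K\log^*\min\{d,K\}}}{K!}\qquad\text{as }\min\{d,K\}\to\infty .$$

A simple online rule achieves this value, and knowledge of the future does not improve it. For two layers, the best guarantee tends to $5/8$ as $d$ grows. The loss comes from storing states only at the endpoints of new events: replaying $d$ random past events after each new one retains at least $1-2K^2/d$.

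## 1 Introduction

Messages, purchases and edits arrive as streams of timed interactions. Temporal graph networks embed the participants by aggregating over their neighbors. Since neighbor lists keep growing, they read only a sample, usually the $d$ most recent entries [2, 3].

Chen et al. [1] introduced recurrent temporal revision (RTR) to recover what this sample omits. Each layer keeps a hidden state for each node. When an event occurs, both endpoints integrate their new partner and revise a sample of their old partners. Chen et al. argue that subsampling these revisions should do less harm, because every neighbor has already been integrated once.

That argument settles one hop. At two hops, however, a neighbor may have acquired most of its own neighbors after it was last read. As the largest gains reported in [1] come from stacking layers, we ask: *how much of the $K$-hop neighborhood does RTR retain, and which neighbors should it revise?*

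We answer both questions in the worst case over temporal graphs. Recurrence alone guarantees a share of $1/K!$, however large the degrees are. Revising recent neighbors adds nothing to this guarantee. Revising well-chosen neighbors multiplies it by an unbounded factor per hop, but that factor grows only like $2^{\log^*\min\{d,K\}}$.

The contributions are:

- We prove that RTR retains at least $1/K!$ on every temporal graph, and that this is exact for most-recent sampling. The proof also gives a sharp counting version of the Graham–Kleitman theorem.
- We determine the asymptotic value of the best sampler, including the base $2$ of the iterated-logarithm term, and give an online sampler that achieves it.
- For two layers, we show that changing the sampler can raise the guarantee from $1/2$ toward $5/8$ and no further.
- We show that replaying past events makes the loss arbitrarily small, with a budget independent of the graph.

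## 2 Preliminaries

### 2.1 Temporal Graph Modeling

A temporal graph $G$ has a set $V$ of $n$ nodes and $m$ events, one at each time $1,\dots,m$. An event $e$ joins two distinct nodes at time $t(e)$, and a pair may interact repeatedly. Node $u$ takes part in $D_u\ge1$ events, indexed in time order, and is *active* at the times of these events. We call $D_u$ its degree. Embeddings are requested at time $T=m+1$.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$. Then $\log^*x$ is the least $i$ with $\operatorname{tow}(i)\ge x$. For integers $d,K\ge1$ we write

$$d_*=\min\{d,K\},\qquad \ell=\log^*d_* .$$

### 2.2 Recurrent Temporal Revision

A *sampler with budget $d$* chooses, for each node $u$ and time $t$, at most $d$ events of $u$ earlier than $t$. It may be randomized and may depend on all of $G$. The *read set* $W_u(t)$ consists of these events, together with the current event if $u$ is active at $t$.

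In the RTR layer of [1], the state $\mathbf h_u^k(t)$ is computed from three sources:

- the stored state $\mathbf h_u^k(t^-)$;
- the lower state $\mathbf h_u^{k-1}(t)$;
- layer-$(k-1)$ information from the other endpoint $v$ of each event in $W_u(t)$, namely $\mathbf h_v^{k-1}(t)$ and, for sampled events, the state change and revision of $v$.

Lower layers are evaluated recursively on demand. The results are stored only for active nodes. This is the caching rule of [1, Appendix A.3], with each event treated as its own batch.

### 2.3 Retention of Temporal Graph Models

Unroll the computation of $\mathbf h_{u_0}^K(T)$. A dependency path can cross an event in the current read set, descending one layer. It can also return to a state stored at an earlier active time. This gives the following description of the paths that cross $K$ events.

**Definition 1** (Retained walk). *A walk $(u_0,e_1,u_1,\dots,e_K,u_K)$ is retained if there are times $T=t_0\ge t_1\ge\dots\ge t_K$ such that, for every $i\ge1$, $e_i\in W_{u_{i-1}}(t_i)$ and either $t_i=t_{i-1}$ or $u_{i-1}$ is active at $t_i$. Such times form a witness. The witness is stored if $u_{i-1}$ is active at $t_i$ for every $i\ge1$.*

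**Definition 2** (Retention). *Choose $u_0$ with probability $\pi_u=D_u/2m$, and choose each $e_i$ uniformly among the events of $u_{i-1}$. The retention $\operatorname{Ret}_K(G,\sigma)$ is the probability that this walk is retained under the sampler $\sigma$.*

**Definition 3** (Optimal guarantee). *We set $\rho_{K,d}=\sup_\sigma\inf_G\operatorname{Ret}_K(G,\sigma)$, where $\sigma$ ranges over samplers with budget $d$.*

The transition probabilities of this walk are the weights used by mean aggregation over full neighborhoods (compare [4]). Retention is therefore the share of that weight carried by surviving paths. Full aggregation has retention $1$. Subsampled aggregation without any stored state has retention at most $(d/D)^K$ when all degrees are at least $D$. The heterogeneous flag of [1] creates no new dependency paths and does not affect retention.

## 3 The Proposed Method

### 3.1 Dilated Revision

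The $d$ most recent events cover a vanishing fraction of a long history. We instead space the samples in proportion to the history. At its $i$-th event, a node samples its events with indices

$$\lfloor\theta_j i\rfloor,\qquad \theta_j=1-\frac{j}{2K},\qquad j=1,\dots,d_*, \tag{1}$$

discarding the index $0$. Its choices at inactive times are arbitrary. This rule, *dilated revision*, is deterministic and online, and uses only the node's own event count.

### 3.2 Event Replay

Our second modification changes where states are stored. After each event, repeat the following $d$ times. Draw a uniform event $e$ from the stream so far and a uniform endpoint $u$ of $e$. Then update and store the $K$ states of $u$, using the stored lower-layer states of the other endpoint.

This costs $dK$ state updates per event. In Definition 1, each replay counts as an extra time step at which $u$ is active and reads $e$.

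### 3.3 Model Retention

Table 1 lists the results. Complete proofs are in the appendices.

**Table 1: Worst-case retention with budget $d$.**

| Scheme | $K$ layers | Two layers, $d\to\infty$ |
|---|---|---|
| No stored states | $0$ | $0$ |
| RTR, most-recent sampler | $1/K!$ (Props. 1, 2) | $1/2$ |
| RTR, best sampler | $2^{(1+o(1))K\ell}/K!$ (Cor. 1) | $5/8$ (Prop. 5) |
| RTR with event replay | at least $1-2K^2/d$ (Prop. 6) | $1$ |

We begin with what recurrence guarantees by itself.

**Proposition 1.** *For every temporal graph and every sampler, $\operatorname{Ret}_K\ge1/K!$. Moreover, if the average degree is at least an integer $D$, then at least $n\binom DK$ walks of length $K$ have strictly decreasing times.*

The proof fixes how far back the walk looks at each node. The rest of the walk is then an injective function of its start, so only a few starts can run out of history. The counting bound is attained by $D$ successive rounds of perfect matchings. The same graphs show that recent revisions do not improve the guarantee.

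**Proposition 2.** *For all $K$ and $d$, the most-recent sampler $\sigma$ satisfies $\inf_G\operatorname{Ret}_K(G,\sigma)=1/K!$.*

One might expect a better sampler, or a much larger budget, to remove the factorial loss. The next result rules this out.

**Proposition 3.** *For all $K,d$ and $\varepsilon>0$, there is a temporal graph on which every sampler with budget $d$ has $\operatorname{Ret}_K\le 2^{K(\ell+7)}/K!+\varepsilon$.*

In the construction, former partners take turns being active, so information that crosses an old event must wait. Taking turns at one time scale handles events up to exponentially larger ages, and about $\ell$ nested scales handle all events. Each scale, however, doubles the number of time slots that a walk can use. Our main technical result shows that no temporal graph avoids this doubling.

**Proposition 4.** *There is an absolute constant $C$ such that, for all $K,d$ and every temporal graph, dilated revision has $\operatorname{Ret}_K\ge 2^{K(\ell-C\sqrt\ell)}/K!$.*

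The proof follows the logarithm of the retained weight along each node's history. When revision gains little, the values that two former partners take at their active times must stay apart. Two nearly disjoint distributions on one interval have an average entropy deficit of nearly one bit. We find such a deficit at each of $(1-o(1))\ell$ scales, and the deficits add up.

**Corollary 1.** *For all $K,d\ge1$,*

$$\ell-C\sqrt\ell\ \le\ \frac1K\log_2\big(K!\,\rho_{K,d}\big)\ \le\ \ell+7 .$$

These bounds are informative for large depth. For the two-layer networks emphasized in [1], we obtain the limiting constant.

**Proposition 5.** *For every $d$, $\ 5/8-2/d\le\rho_{2,d}\le5/8$.*

Finally, relaxing the caching rule removes the obstruction.

**Proposition 6.** *With event replay, $\operatorname{Ret}_K\ge1-2K^2/d$ on every temporal graph.*

## 4 Related Works

TGN [2] found most-recent sampling empirically preferable to uniform sampling, and PINT [3] and RTR [1] adopt it. TNS [5] studies samples spaced at a fixed or learned expansion rate. Rule (1) is a version of that idea with a particular rate. FLASH [6] constructs dynamic graphs that cannot be learned under most-recent or uniform sampling, and [7] analyzes how a single event changes node states. To our knowledge, no earlier work bounds the multi-hop share retained by recurrent layers or optimizes it over all samplers.

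For static graphs, stored embeddings are used to offset sampling in [8]. Replaying past experience is a standard device in reinforcement learning [9].

Graham and Kleitman [10] showed that an edge-ordered graph of average degree $D$ has a monotone trail of length at least $D$. Proposition 1 counts monotone walks of every length, and can be viewed as a time-respecting analogue of the Blakley–Roy inequality [11]. Its proof extends the known pedestrian argument (see [12]) by letting walks skip prescribed numbers of events. Monotone trails under random orderings are studied in [13].

The proof of Proposition 4 uses a bound on total entropy to find a scale at which a distribution is nearly uniform. This general device is familiar from, for example, Hochman [14] and Tao [15].

## 5 Conclusion

Hidden states give RTR a multi-hop guarantee that does not deteriorate with the degrees. That guarantee is exactly $1/K!$ for the published sampler, and the best sampler improves it by a factor $2^{(1+o(1))\log^*\min\{d,K\}}$ per hop. Nearly complete retention in the worst case requires storing updates at nodes outside the current event. These results concern which dependencies exist. Their effect on the accuracy of trained models is an empirical question that we have not tested.

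## A Appendix: Model Details

### A.1 Stored Witnesses

In upper bounds we condition on the sampler's randomness, so the read sets are fixed.

**Lemma 1.** *If all degrees are at least $D$, the probability that the walk is retained but has no stored witness is at most $K(d+1)^2/D$.*

*Proof.* Take a witness and the first $i$ for which $u_{i-1}$ is inactive at $t_i$. Then $t_i=t_{i-1}$. If $i=1$, we have $e_1\in W_{u_0}(T)$, which has probability at most $d/D$.

If $i>1$, both $e_{i-1}$ and $e_i$ are read at one active time of $u=u_{i-2}$. Given $u$, there are at most $D_u(d+1)^2$ such pairs, each of probability at most $1/(D_uD)$. Sum over $i$. ∎

### A.2 Timelines

Give each node a timeline $(0,1]$. Let $\Omega=V\times(0,1]$ carry the probability measure $\mu=\pi\otimes\mathrm{Leb}$. Expectations of functions on $\Omega$ are taken under $\mu$, and $f_+,f_-$ denote positive and negative parts.

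The $i$-th event $e$ of $u$ occupies the interval $((i-1)/D_u,i/D_u]$. On this interval put

$$t(u,x)=t(e)+xD_u-i\ \in\ (t(e)-1,t(e)].$$

Let $\alpha(u,x)$ be the point with the same time on the timeline of the other endpoint of $e$. Each of these intervals has measure $1/2m$, and $\alpha$ is affine on it. Hence $\alpha$ is a measure-preserving involution.

Define $p_0=1$ and $p_{k+1}(u,x)=\int_0^xp_k(\alpha(u,y))\,dy$.

**Lemma 2.** *For every measurable $A\subseteq\Omega$, $\ \int_Ap_k\,d\mu\ge\mu(A)^{k+1}/(k+1)!$.*

*Proof.* For $s\ge0$, let $\tau_s(u,x)=\alpha(u,x-s)$, defined when $x>s$. This partial map is injective and measure-preserving, and it is undefined on a set of measure at most $s$. Therefore $\tau_{s_k}\circ\dots\circ\tau_{s_1}$ is undefined on a set of measure at most $\sum_is_i$.

Now $p_k(\omega)$ is the volume of the set of $s\in[0,\infty)^k$ for which this composition is defined at $\omega$. By Fubini's theorem,

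$$\int_Ap_k\,d\mu\ge\int_{[0,\infty)^k}\Big(\mu(A)-\sum_is_i\Big)_+ds=\frac{\mu(A)^{k+1}}{(k+1)!}.\qquad∎$$

## B Appendix: Theoretical Results on Retention

### B.1 Proof of Proposition 1

Generate the walk from independent uniform $y_1,\dots,y_K\in(0,1]$ by setting $(u_i,x_i)=\alpha(u_{i-1},y_i)$. By Lemma 2, the probability that $y_{i+1}\le x_i$ for all $i<K$ is $\mathbb Ep_{K-1}\ge1/K!$. In this case the event times are nonincreasing, so $t_i=t(e_i)$ is a witness for every sampler.

For the count, consider the $2m$ incidences $(u,e)$ with $u$ an endpoint of $e$. Moving back $s\ge1$ events at $u$ and then crossing the event reached is an injective partial map on incidences. It is undefined on at most $ns$ of them.

Thus, for fixed integers $s_2,\dots,s_K\ge1$, at least $n(D-\sum_{i\ge2}s_i)_+$ choices of $(u_1,e_1)$ extend to a decreasing walk with these gaps. Different gaps give different walks. Summing gives

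$$n\cdot\#\Big\{s_1,\dots,s_K\ge1:\sum_is_i\le D\Big\}=n\binom DK .\qquad∎$$

### B.2 Proof of Proposition 2

Let $G$ consist of $D$ successive rounds, each a perfect matching. The rounds $a_1,\dots,a_K$ of the walk's events are independent and uniform.

In a stored witness, $t_i$ lies in a round at most $a_i+d$, and $t(e_{i+1})\le t_{i+1}\le t_i$. Hence $a_{i+1}\le a_i+d$. So either the rounds strictly decrease, or some $a_{i+1}-a_i$ lies in $\{0,\dots,d\}$. With Lemma 1,

$$\operatorname{Ret}_K\le\frac1{K!}+\frac{K(d+1)}D+\frac{K(d+1)^2}D .$$

Let $D\to\infty$ and use Proposition 1. ∎

### B.3 Proof of Proposition 3

If $K<2^{\ell+2}$, the bound exceeds $1$. Otherwise, let $N\ge2$ be the largest power of two not exceeding $K/2^{\ell+1}$. Put

$$h=\log^*\min\{d+1,N\},\qquad N_j=\operatorname{tow}(h-j)\quad(0\le j\le h).$$

Then $1\le h\le\ell+1$, $\,2^hN\le K$, $\,N_0\ge\min\{d+1,N\}$ and $N_1<N$.

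**Construction.** For each $1\le j\le h$, partition the labels $\{1,\dots,N\}$ into consecutive *level-$j$ blocks* of size $N_j$. These partitions are nested, and level-$h$ blocks are singletons. Let $\mathcal B$ be the set of all blocks.

The nodes are the pairs $(p,i)$ with $p\in\{0,1\}^{\mathcal B}$ and $1\le i\le w$, where $w$ is large. Join $(p,i)$ and $(p',i')$ by an event with label $a$ whenever $p$ and $p'$ agree on exactly the blocks containing $a$. Some block omits $a$, so the endpoints are distinct. Every node has $w$ events of each label.

If $B_j$ is the level-$j$ block containing $a$, assign this event to the *slot*

$$\big(B_1,p(B_1),B_2,p(B_2),\dots,B_h,p(B_h)\big).$$

Both endpoints give the same slot. Order the events lexicographically by slot, breaking ties arbitrarily. There are $2^hN\le K$ slots, and a node has at most $w$ events in any slot.

**A fixed sequence of slots.** Fix slots $S_1\ge\dots\ge S_K$, and suppose that the walk has a stored witness with $t_i$ in $S_i$. For $i<K$, let $j_i$ be the number of initial (block, bit) pairs shared by $S_i$ and $S_{i+1}$. We obtain a necessary condition on $e_i$.

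- If $j_i\ge1$, then $u_{i-1}$ and $u_i$ have the same bit on the shared level-$j_i$ block, because they are active in $S_i$ and $S_{i+1}$ respectively. The label of $e_i$ must therefore lie in that block.
- If $j_i=0$, then $e_i$ must be one of the at most $(d+1)w$ events that $u_{i-1}$ reads at its active times in $S_i$.

Given the walk up to $u_{i-1}$, the condition has probability at most $N_{j_i}/N$ in both cases.

Whenever $j_i=j<h$, the prefix consisting of the first $j+1$ pairs strictly decreases. There are $2^{j+1}N/N_{j+1}$ such prefixes, and $\log_2N_j=N_{j+1}$. Since $N_h=1$,

$$\sum_{i<K}\log_2N_{j_i}\le\sum_{j<h}2^{j+1}N\le2K .$$

The fixed sequence therefore contributes probability at most $4^KN^{-(K-1)}$.

**Summation.** There are at most $\binom{2K-1}K\le4^K$ nonincreasing sequences of slots. Using $K/2^{\ell+2}<N\le2^K$, the probability of a stored witness is at most

$$16^KN^{-(K-1)}\le\big(2^{\ell+7}/K\big)^K\le2^{K(\ell+7)}/K! .$$

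By Lemma 1, the remaining retained walks have probability at most $\varepsilon$ when $w$ is large. ∎

### B.4 Proof of Proposition 4

By Proposition 1, and by enlarging $C$, we may assume that $\ell$ exceeds any fixed constant. Note that $K\ge d_*>\operatorname{tow}(\ell-1)$. All implied constants are absolute.

#### Step 1: A recursion for the retained weight

Put $\beta=d_*/(2K)$. For $0<y\le x\le1$, let

$$\chi(x,y)=\max\big\{y,\ \min\{x-1/K,\ (1+\beta)y\}\big\}.$$

We claim that $u$ reads the event at position $y$ during one of its own events, whose index lies between $\chi(x,y)D_u$ and $i=\lceil xD_u\rceil$.

Set $i_0=\lceil yD_u\rceil$ and $i_j=\lceil i_0/\theta_j\rceil$, with $\theta_0=1$. Since $\lfloor\theta_ji_j\rfloor=i_0$, event $i_0$ is read at event $i_j$ whenever the latter exists. Take the largest $j\le d_*$ with $i_j\le i$. We always have $i_j\ge yD_u$. If $j=d_*$, then $i_j\ge yD_u/(1-\beta)\ge(1+\beta)yD_u$. Otherwise $i_0/\theta_{j+1}>i$, so

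$$i_j>i\,\theta_{j+1}/\theta_j\ge(1-1/K)i\ge(x-1/K)D_u .$$

This proves the claim.

Let $v$ be the partner of $u$ at position $y$. Define $\Psi(u,x,y)$ as the last point on the timeline of $v$ whose time is at most $t(u,\chi(x,y))$. This point is nondecreasing in $x$ and is never before $\alpha(u,y)$. Set

$$q_0=1,\qquad q_{k+1}(u,x)=\int_0^xq_k(\Psi(u,x,y))\,dy .$$

By induction, $q_k$ is nondecreasing along each timeline, and $0<p_k\le q_k\le1$.

The claim also gives, by induction, that $q_k(u,x)$ is at most the probability that a $k$-step random walk from $u$ has a stored witness with all reads at times at most $\lceil t(u,x)\rceil$. Indeed, the first event is read at the time supplied by the claim, and that time is at least $\lceil t(\Psi(u,x,y))\rceil$. Jensen's inequality now yields

$$\operatorname{Ret}_K\ge\mathbb Eq_K\ge\exp(\mathbb E\ln q_K). \tag{2}$$

#### Step 2: Normalization

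For $0\le k\le K$, let $g_k=\ln q_k+k\ln(K+1)$ and $a_k=\mathbb Eg_k$. For $k\ge1$, apply Lemma 2 to $A=\{g_k\le-z\}$. As $(k+1)!\le(K+1)^k$, we get $\mu(A)\le e^{-z/k}$. Hence $\mathbb E(g_k)_-\le K$. Define

$$b=\max_{0\le k\le K}a_k/K\ge0,\qquad L=(K+1)(b+2)\ge4 .$$

Then $\mathbb E|g_k|\le a_k+2K\le L$.

Put $f_k=\ln q_k+k\ln L$ and $\xi_k=f_k-f_{k-1}\circ\alpha$. Each $f_k$ is nondecreasing along timelines and is within mean distance $L$ of a constant. Moreover,

$$e^{f_k(u,x)}=L\int_0^xe^{f_{k-1}(\Psi(u,x,y))}dy\ \ge\ L\int_0^xe^{f_{k-1}(\alpha(u,y))}dy, \tag{3}$$

$$a_k-a_{k-1}=\mathbb E\xi_k-\ln(b+2). \tag{4}$$

**Lemma 3.** *For $1\le k\le K$, $\ \mathbb E(\xi_k)_-\le8$.*

*Proof.* Fix $u$. Let $F(y)=g_{k-1}(\alpha(u,y))$ and $H(x)=\ln\big(L\int_0^xe^F\big)$. By (3), $(\xi_k)_-\le z:=(F-H)_+$. The function $H$ is increasing and locally absolutely continuous, with $H'=Le^{F-H}$ almost everywhere. By substitution, the function

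$$\eta=\frac{H'/L}{(1+|H|/L)^2}$$

has integral at most $2$. Where $z>0$, we have $H=F-z$ and

$$z=\ln\eta+2\ln(1+|H|/L)\le\eta+2(|F|+z)/L .$$

Since $L\ge4$, this gives $z\le2\eta+4|F|/L$. Integrate and average over $u$. ∎

The main estimate improves on this over two consecutive steps.

**Lemma 4.** *If $b\le\ell$, then $\mathbb E\xi_{k-1}+\mathbb E\xi_k\ge\ell\ln4-O(\sqrt\ell)$ for $2\le k\le K$.*

We prove Lemma 4 in Steps 3–5. Rename $f_{k-2},f_{k-1},f_k$ as $f_0,f_1,f_2$, and rename the two increments as $\xi_1,\xi_2$. We may assume that $\mathbb E\xi_1+\mathbb E\xi_2\le2\ell$. Lemma 3 and the identity $f_2-f_0=\xi_2+\xi_1\circ\alpha$ then give

$$\mathbb E|\xi_1|,\quad\mathbb E|\xi_2|,\quad\mathbb E|f_2-f_0|,\quad L/K\ =\ O(\ell). \tag{5}$$

#### Step 3: Entropy at each scale

A *scale* is a power of two $r\in[1,L]$, and an *$r$-cell* is an interval $[ir,(i+1)r)$ with $i\in\mathbb Z$. Let $r_0$ be the least power of two that is at least $\ell^6$.

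Adding one constant to $f_0,f_1,f_2$ preserves (3) and (5). By averaging over this constant in $[0,r_0)$, we may assume that

$$\mathbb P\big(f_2(\omega)\text{ and }f_1(\alpha\omega)\text{ lie in different }r_0\text{-cells}\big)\le\mathbb E|\xi_2|/r_0=O(\ell^{-5}). \tag{6}$$

For $j\in\{1,2\}$, let $I_j^r(\omega)$ be the set of points on the timeline of $\omega$ at which $f_j$ lies in the same $r$-cell as $f_j(\omega)$. By monotonicity, it is an interval. Writing $|I|$ for length, define

$$X_j^r=\ln\frac{L|I_j^r|}{r},\qquad\phi(r)=\mathbb EX_1^r+\mathbb EX_2^r .$$

We need three facts.

**(a) Comparing scales.** For $r\le R$, draw a uniform point of $I_j^R$. Let $\nu$ be the law of the $r$-cell containing its $f_j$-value, and let $U$ be uniform on the $R/r$ possible cells. Directly from the definitions,

$$\mathbb EX_j^r-\mathbb EX_j^R=\mathbb E\,\mathrm{KL}(\nu\|U)\ge0 .$$

**(b) The finest scale.** Let $I$ be the interval of a timeline on which $f_j\in[i,i+1)$, and suppose $|I|>0$. By (3), $L\int_Ie^{f_{j-1}\circ\alpha}\le e^{i+1}$. Jensen's inequality bounds $\ln(L|I|)$ by $1$ plus the average of $\xi_j$ on $I$. Thus $\mathbb EX_j^1\le1+\mathbb E\xi_j$.

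**(c) Short intervals.** Let $0<\delta\le1$. Outside a set of measure $\delta$, the values of $f_j$ lie in a fixed interval of length $2L/\delta$. This interval meets at most $4L/(\delta r)$ cells. On each timeline, the corresponding intervals of length at most $e^{-z}r/L$ have total length at most $4e^{-z}/\delta$. Taking $\delta=e^{-z/2}$ gives

$$\mathbb P(X_j^r\le-z)\le5e^{-z/2}\quad(z\ge0),\qquad\mathbb E(X_j^r)_-\le10 .$$

Together, these facts show that $\phi$ is nonincreasing and that

$$-20\le\phi(r)\le2+\mathbb E\xi_1+\mathbb E\xi_2 . \tag{7}$$

In particular, the total decrease of $\phi$ is at most $3\ell$.

#### Step 4: The decrease across one exponential

**Claim.** *If $r\ge r_0$ is a scale and $2^{7r}\le\sqrt{d_*}$, then $\phi(r)-\phi(2^{7r})\ge\ln4-O(\ell^{-1/2})$.*

*Choosing an intermediate scale.* Let $M$ be the least power of two that is at least $\ell$. The scales $2^{6r}M^i$ with $0\le i\le3\ell^5$ are all at most $2^{7r}$. Hence one of them, $R$, with $i\ge1$, satisfies

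$$\phi(R/M)-\phi(R)\le\ell^{-4}.$$

Draw $\omega_2=(u_2,y_2)$ from $\mu$, and put $\omega_1=\alpha\omega_2=(u_1,y_1)$. Let $J_j=I_j^R(\omega_j)$. The *initial part* of $J_j$ is the part on which $f_j$ lies in the lowest of the $M$ cells of size $R/M$. Let $\lambda_j$ be its share of the length of $J_j$. Fact (a) and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, give

$$\mathbb E|\lambda_j-1/M|\le\ell^{-2}. \tag{8}$$

Let $A$ be the event that $f_1(\omega_1)$ and $f_2(\omega_2)$ lie in the same $r_0$-cell and both $\omega_j$ lie in their initial parts. Under the first condition, either both do or neither does. By (6) and (8),

$$\mathbb P(A)=1/M+O(\ell^{-2}).$$

Let $\nu_j$ be the law from (a) for $J_j$ and the scale $r$, viewed as a law on $\{1,\dots,R/r\}$. Let $\gamma=\sum_i\min\{\nu_1(i),\nu_2(i)\}$ be their overlap. We show that

$$\mathbb E[\mathbf 1_A\gamma]=O(\ell^{-2}). \tag{9}$$

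*Bounding the overlap.* Given $\omega_2$, draw $\zeta_j=(u_j,x_j)$ uniformly from $J_j$, coupled so that their $r$-cell indices agree with probability $\gamma$. For each $j$, the points $\omega_j$ and $\zeta_j$ are independent and uniform given $J_j$. In particular, $\zeta_j$ has law $\mu$, and $\omega_j$ is uniform on $J_j$ given $\zeta_j$.

Outside an event of probability $O(\ell^{-2})$, the following hold for $j=1,2$.

1. The points $\omega_j$ and $\zeta_j$ are not both in the initial part. Indeed, $\mathbb E\lambda_j^2=O(\ell^{-2})$ by (8).
2. We have $e^{-\ell}R/L\le|J_j|\le e^{\ell^3}R/L$. The lower bound follows from (c). The upper bound follows from Markov's inequality, since (a)–(c) give $\mathbb E(X_j^R)_+=O(\ell)$.
3. We have $y_j\ge\ell^{-2}$ and $x_j\le1-1/K$.
4. We have $f_0(\zeta_2)\ge f_2(\zeta_2)-r$, by (5) and Markov's inequality.
5. We have $f_j(u_j,x_j+1/K)\le f_j(\zeta_j)+r$.

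To verify item 5, truncate $f_j$ to an interval of length $2L\ell^2$, changing it on a set of measure at most $\ell^{-2}$. On each timeline, the increment of the truncated function over distance $1/K$ is nonnegative and has integral at most $2L\ell^2/K=O(\ell^3)$. Apply Markov's inequality with $r\ge\ell^6$.

Now suppose that $A$ and items 1–5 hold and that the indices agree. Then $|f_1(\zeta_1)-f_2(\zeta_2)|<r$. Item 1 gives $y_j<x_j$. For large $\ell$, items 2 and 3 give

$$x_j-y_j\le e^{\ell^3}\sqrt{d_*}/K\le\beta\ell^{-2}\le\beta y_j .$$

Writing $x_j^+=x_j+1/K$, we therefore have $\chi(x_j^+,y_j)=x_j$.

If $t(\zeta_1)\le t(\zeta_2)$, the point $\Psi(u_2,x_2^+,y_2)$ is not before $\zeta_1$, so

$$f_1(\Psi(u_2,x_2^+,y_2))\ge f_1(\zeta_1)\ge f_2(u_2,x_2^+)-2r .$$

Otherwise $\Psi(u_1,x_1^+,y_1)$ is not before $\zeta_2$, so

$$f_0(\Psi(u_1,x_1^+,y_1))\ge f_0(\zeta_2)\ge f_1(u_1,x_1^+)-3r .$$

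Thus, for some $j$, the position $y_j$ belongs to the set

$$\big\{y\le x_j^+:\ f_{j-1}(\Psi(u_j,x_j^+,y))\ge f_j(u_j,x_j^+)-3r\big\}.$$

This set is determined by $\zeta_j$, and by (3) it has length at most $e^{3r}/L$. Given $\zeta_j$, the position $y_j$ is uniform on $J_j$, whose length is at least $e^{-\ell}R/L$ under item 2. The situation just considered therefore has probability at most $2e^{3r+\ell}/R$. This is $O(\ell^{-2})$ because $R\ge2^{6r}$, which proves (9).

*From overlap to entropy.* Let $\mathsf H$ denote entropy in nats. A fair choice of $j\in\{1,2\}$ can be guessed from a sample of $\nu_j$ with error probability $\gamma/2$. By Fano's inequality, its conditional entropy is at most the binary entropy $\mathsf H_2(\gamma/2)\le\sqrt{2\gamma}$. Hence

$$\sum_j\mathrm{KL}(\nu_j\|U)\ \ge\ 2\mathsf H\Big(\frac{\nu_1+\nu_2}2\Big)-\mathsf H(\nu_1)-\mathsf H(\nu_2)\ \ge\ \ln4-3\sqrt\gamma .$$

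The same lower bound holds for $\kappa_1+\kappa_2$, where $\kappa_j=\min\{\mathrm{KL}(\nu_j\|U),\ln4\}$. By Cauchy–Schwarz and (9),

$$\mathbb E[\mathbf 1_A(\kappa_1+\kappa_2)]\ge\frac{\ln4}M-O(\ell^{-3/2}).$$

On the other hand, $\kappa_j$ is bounded and determined by $J_j$, so (8) gives

$$\mathbb E[\mathbf 1_A\kappa_j]\le\mathbb E[\lambda_j\kappa_j]\le\frac{\mathbb E\kappa_j}M+O(\ell^{-2}).$$

Multiplying by $M\le2\ell$ and using (a), we obtain

$$\phi(r)-\phi(2^{7r})\ge\phi(r)-\phi(R)\ge\mathbb E\kappa_1+\mathbb E\kappa_2\ge\ln4-O(\ell^{-1/2}).$$

This proves the claim.

#### Step 5: Summing over scales

Put $r_{i+1}=2^{7r_i}$ and $s=\ell-2-\log^*(8r_0)=\ell-O(\ln\ell)$. Since $8r_{i+1}\le2^{8r_i}$, every $i\le s$ satisfies $r_i\le\operatorname{tow}(\ell-2)\le\sqrt{d_*}$. Apply the claim to $r_0,\dots,r_{s-1}$ and use (7):

$$\mathbb E\xi_1+\mathbb E\xi_2+22\ \ge\ s\big(\ln4-O(\ell^{-1/2})\big)=\ell\ln4-O(\sqrt\ell).$$

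This proves Lemma 4.

#### Step 6: Summing over layers

If $b\le\ell$, sum (4), applying Lemma 4 to consecutive pairs and Lemma 3 to a possible last step. This gives $a_K\ge K(\ell\ln2-O(\sqrt\ell))$.

If $b>\ell$, start at an index $k$ with $a_k=bK$. Then (4) and Lemma 3 give $a_K\ge K(b-\ln(b+2)-8)$, which implies the same bound.

By (2), $\operatorname{Ret}_K\ge e^{a_K}/(K+1)^K$. Since $K!\ge((K+1)/e)^K$,

$$K!\operatorname{Ret}_K\ge e^{a_K-K}\ge2^{K(\ell-C\sqrt\ell)}.\qquad∎$$

### B.5 Proof of Proposition 5

The walk is reversible. Thus, given $u_1$, the events $e_1,e_2$ are independent uniform events of $u_1$.

*Upper bound.* Take nodes $1,\dots,w^2$, join every two nodes at distance at most $w$, and order the events by their smaller endpoint. If $u_0<\min\{u_1,u_2\}$, all events of $u_0$ precede $e_2$, so there is no stored witness.

With probability tending to $1$, the node $u_1$ has $w$ neighbors on each side. The probability that $u_0<\min\{u_1,u_2\}$ therefore tends to $\int_0^{1/2}(1-x)\,dx=3/8$. Apply Lemma 1 and let $w\to\infty$.

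*Lower bound.* Let every node keep its past events in a queue. When active, it samples the first $d$ entries (all of them if there are fewer), moves them to the back, and appends the new event.

Let $\Lambda_u$ be the time of the first of the last $\lceil D_u/d\rceil$ events of $u$. Then $u$ reads each of its events at some active time not before $\Lambda_u$. Also, at most a fraction $1/d$ of its events come after $\Lambda_u$.

A walk that is not retained must have $t(e_2)>\Lambda_{u_0}$. Except with probability $2/d$, we also have $t(e_2)\le\min\{\Lambda_{u_1},\Lambda_{u_2}\}$.

Let $c=\mathbb P(\Lambda_{u_0}<\Lambda_{u_1}\mid u_1)$. Reversibility gives $\mathbb Ec\le1/2$. Conditional independence and concavity give

$$\mathbb P\big(\Lambda_{u_0}<\min\{\Lambda_{u_1},\Lambda_{u_2}\}\big)\le\mathbb E\big[c(1-c)+c^2/2\big]\le3/8 .$$

The total loss is at most $3/8+2/d$. ∎

### B.6 Proof of Proposition 6

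Generate each replay by proposing one of all $2m$ incidences uniformly. If its event has not yet occurred, redraw among the existing incidences. List the initial proposals from last to first, and extend the list to an infinite independent uniform sequence.

Let $Z$ be the length of the shortest prefix that contains $(u_0,e_1),\dots,(u_{K-1},e_K)$ as a subsequence. For every fixed walk, $Z$ is a sum of $K$ independent geometric variables with mean $2m$. Hence $Z$ is independent of the walk, and $\mathbb EZ=2mK$.

If every $t(e_i)$ is at most $m-\lceil Z/d\rceil+1$, these $K$ proposals are actual replays and form a witness. Each $t(e_i)$ is uniform on $\{1,\dots,m\}$, so this condition fails with probability at most

$$K\cdot\frac{\mathbb EZ}{dm}=\frac{2K^2}d .\qquad∎$$
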